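# Approximability of the Optimal Delay in Multi-Timescale Service Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a virtual machine (VM) can replace its virtual network function (VNF) only once every $T$ slots, network services must wait for their functions to be installed. Existing controllers approach the minimum cost, but their delay bounds do not refer to the best delay attainable on the same platform. This paper gives such bounds for $K$ VNFs and chains of at most $L$ functions, with $L$ fixed. We assume divisible traffic, quadratic costs, and i.i.d. arrivals and prices of bounded variability, with known arrival rates and price distributions. A multi-timescale policy, computed from one convex program, comes within a factor $1+\epsilon$ of the cost of every policy with mean delay at most $D$, using $1+\epsilon$ times the capacities. Its mean delay is $O\big(D+T+(KT)^{1-1/L}(D+T)^{1/L}\big)$ for $L\ge2$, and $(D+T)\,\mathrm{polylog}\,K$ for $L=1$. Finite capacities add a factor at most logarithmic in the route length. When services have prescribed destinations, lowering the exponent $1-1/L$ is NP-hard for every $L\ge2$, even if the cost may grow by any constant factor. When services may leave at any VM, hardness holds with exponent $1-O(1/L)$.

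## I. Introduction

Network function virtualization (NFV) delivers a service by steering traffic through an ordered chain of VNFs. Routing and processing rates can be changed in every slot. Installing a VNF interrupts a VM, so placement is revised only every $T$ slots. A VM that rotates through all $K$ functions can therefore hold a service for about $KT$ slots. On many platforms, well-coordinated placements remove nearly all of this wait. The difficulty is to find them, because a service needs all its functions to be available along one route at about the same time.

Chen *et al.* [1] formulated this two-timescale problem under random arrivals and prices. They gave a cost-backlog tradeoff $[\epsilon,1/\epsilon]$, and reported $[\epsilon,\log^2(\epsilon)/\sqrt\epsilon]$ with the learn-and-adapt method of [2]. The $[\epsilon,1/\epsilon]$ tradeoff also holds for chains with prescribed destinations [3], including under reconfiguration delays and costs [4]. For wireless links and downlinks, the best dependence on $\epsilon$ is studied in [5], [6]. All these results fix the system and let the cost gap vanish. They leave open how close an efficient controller can come to the smallest delay that a given platform permits. Approximation algorithms for static chain placement and embedding, such as [7], [8], do not model waiting for a placement.

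In this paper, we determine the exponent of $K$ in that loss. Suppose that some policy, possibly one that knows the future, has mean delay at most $D$. Given the arrival rates and price distributions, and a small capacity margin, our policy nearly matches its cost. For $L\ge2$, under the assumptions of Section II, its mean delay is of order

$$D+T+(KT)^{1-1/L}\big((D+T)\log 2H\big)^{1/L},$$

where $H$ bounds the number of capacitated resources on a route (Theorem 1). The hidden constant does not depend on the topology or on the number of service types. Without chaining ($L=1$), the loss relative to $D+T$ is only polylogarithmic in $K$ and $H$.

A second contribution is a matching converse. With prescribed destinations, it is NP-hard to distinguish platforms on which a fixed placement is cheap and fast from platforms on which every policy of comparable cost has delay at least $K^{1-1/L-\eta}T$, for any $\eta>0$ (Theorem 2). For chains of three functions, the best exponent is thus $2/3$ unless P = NP. If services may leave at any VM, as in [1], we prove hardness with exponent $L/(L+c_0)$ for an absolute constant $c_0$ (Theorem 3). The exact exponent in that case remains open.

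Related ideas have appeared in other settings. Shah, Tse and Tsitsiklis [9] showed that low delay is computationally hard in wireless networks with interference constraints. Our platforms have no interference, and their minimum-cost problem is convex. Independent rounding with inflated probabilities is known from label cover and directed spanners [10], [11]. What we add is a relaxation valid for all dynamic policies, whose constraints let this rounding preserve cost and capacity. The converses build on the games of Minzer and Zheng [12], parallel repetition [13], the 3-coloring game of [14], and list-recoverable codes [15].

Section II gives the model. Section III develops the policy, and Section IV states the converses. Section V concludes. The longer proofs are in the Appendix.

## II. System Model

A platform is a directed graph on $N$ VMs. Time is slotted and divided into *epochs* of $T$ slots. Throughout an epoch, each VM runs one VNF, which may be any of the $K$.

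A service type $i$ has an ingress VM, a nonempty chain of at most $L$ VNFs, and a set of egress VMs. Traffic is divisible. In one slot, a portion of traffic can wait, cross one link, or be processed by its next VNF if its current VM runs that VNF. It leaves when its chain is complete and it is at an egress. The volume $R_i^t\ge0$ arrives in slot $t$ and is available from slot $t+1$. Its mean is $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. The platform starts empty.

VMs and links are called *resources*. Resource $r$ handles a volume $Y_r(t)\le c_r$ in slot $t$, where $c_r\in[0,\infty]$ is its capacity. The cost of the slot is

$$\Phi^t=\sum_r\alpha_r^t\,Y_r(t)^2 .$$

The vector of arrivals and prices is i.i.d. over slots. Prices take finitely many values and are observed at the start of the slot. We assume that, for some $\kappa\ge1$,

$$0<\underline\alpha_r\le\alpha_r^t\le\kappa\underline\alpha_r,\qquad \mathrm{Var}(R_i^t)\le\kappa T\lambda_i^2. \tag{1}$$

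This model differs from [1] in two respects. It allows general egress sets, whereas every VM is an egress in [1]. It also lets a resource handle several types in one slot.

Let $Q(t)$ be the total volume present at the start of slot $t$. The cost and mean delay of a policy are

$$\bar\Phi=\limsup_{h\to\infty}\frac1h\sum_{t<h}\mathbb E\,\Phi^t,\qquad \bar D=\limsup_{h\to\infty}\frac1{\lambda h}\sum_{t<h}\mathbb E\,Q(t).$$

For an integer $D\ge1$, our benchmark is

$$\Phi^*(D)=\inf\{\bar\Phi:\ \bar D\le D\}.$$

The infimum ranges over all policies, including those that know all future arrivals and prices.

An *instance* $a=(n,k)$ is a pair of a VM and a VNF. A *route* $\pi$ of type $i$ chooses a processing VM for each VNF of the chain. It joins the ingress, these VMs and an egress, in order, by simple and possibly empty paths called *legs*. We write $a\in\pi$ for the at most $L$ instances that it uses, and $u_r(\pi)$ for its number of operations at resource $r$.

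Let $H\ge1$ bound the number of resources with $0<c_r<\infty$ on any route. One can always take $H=(L+1)N$, and $H=1$ if there are no such resources.

## III. Multi-Timescale Placement and Operation with a Delay Guarantee

### A. Convex relaxation of the delay budget

We sort traffic into classes $j=0,\dots,J$ according to its delay. Put

$$D_j=2^j(D+T),\qquad g_j=5D_j/T,$$

and let $J$ be the first index with $D_J\ge\max\{KT,N\}$. Class $j$ may use routes whose legs have at most $D_j$ links.

Let $x_{j\pi}\ge0$ be the class-$j$ rate on route $\pi$, and define

$$\lambda_{ji}=\sum_{\pi\text{ of type }i}x_{j\pi},\qquad y_{jr}=\sum_\pi u_r(\pi)x_{j\pi},\qquad y_r=\sum_jy_{jr}.$$

The first two sums, restricted to routes containing $a$, are written $\lambda_{ji}(a)$ and $y_{jr}(a)$. The least cost of a mean load $y\le c_r$ is

$$F_r(y)=\min\big\{\mathbb E[\alpha_r\,\xi(\alpha_r)^2]:\ 0\le\xi\le c_r,\ \mathbb E\,\xi(\alpha_r)=y\big\},$$

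which is convex and nondecreasing in $y$.

Let $\theta_a\ge1/K$ be a variable describing how often $a$ is installed. We minimize $\Psi$ over $(x,\theta,\Psi)$ subject to the following constraints, for all indices:

$$\sum_j\lambda_{ji}=\lambda_i,\qquad \sum_k\theta_{(n,k)}\le2,\qquad \sum_{j,i}2^j\lambda_{ji}\le3\lambda, \tag{2a}$$

$$y_r\le c_r,\qquad \sum_rF_r(y_r)\le\Psi, \tag{2b}$$

$$y_{jr}(a)\le g_j\theta_ac_r, \tag{2c}$$

$$\sum_{r,a}\underline\alpha_r\frac{y_{jr}(a)^2}{\theta_a}\le g_jL\Psi, \tag{2d}$$

$$\sum_a\frac{\lambda_{ji}(a)^2}{\theta_a}\le2\kappa g_jL\lambda_i^2. \tag{2e}$$

Constraints (2c)–(2e) have a common origin. Fast traffic that uses $a$ must arrive and travel close to a time when $a$ is installed. If $a$ is rarely installed, this traffic comes in bursts. The size of the bursts is limited by the capacities, the cost and the arrival process, respectively.

**Lemma 1.** *If $\Phi^*(D)<\infty$, then (2) is feasible and its minimum is at most $\Phi^*(D)$.*

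*Proof:* See Appendix A. ∎

For fixed $L$, (2) can be written as a second-order cone program of polynomial size. For each class and type, enumerate the at most $N^{L+1}$ choices of processing VMs and egress. Represent each leg by a flow in a layered graph of depth $\min\{D_j,N\}$. All rates and loads above are linear in these flows. Path decomposition and loop erasure then give polynomially many routes without increasing any load.

From now on, $(x,\theta,\Psi)$ is an optimal solution, and $\xi_r$ attains $F_r(y_r)$.

### B. Random restriction to few VNFs per VM

Let $1/\epsilon\ge50$ be an integer, and set

$$\epsilon_j=\frac{\epsilon}{2(j+1)^2},\qquad m_j=\Big\lceil\frac4{\epsilon_j^2}\ln\frac H\epsilon\Big\rceil,\qquad \delta_j=\frac{\epsilon_j^2}{2\kappa Lm_j},$$

$$\Gamma_j=\min\Big\{K,\ \big(g_jK^{L-1}/\delta_j\big)^{1/L}\Big\},\qquad M_j=\frac{L(2\Gamma_j+L)}\epsilon .$$

Note that $\sum_j\epsilon_j\le\epsilon$. For class $j$, *mark* each instance independently with probability $p_a=\min\{1,\Gamma_j\theta_a\}$. Call a route marked if all its instances are marked, and put

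$$\hat x_{j\pi}=x_{j\pi}\,\frac{\mathbf 1\{\pi\text{ marked}\}}{\prod_{a\in\pi}p_a}.$$

Hats on other symbols denote the corresponding sums of $\hat x$.

A route is *blocked* if it uses a resource with $\hat y_{jr}>y_{jr}+\epsilon_j^2c_r$, or if one of its processing VMs has more than $M_j$ marks. Let $\tilde x$ equal $\hat x$ on unblocked routes and zero elsewhere. Its excess load is $\Delta_{jr}=(\tilde y_{jr}-y_{jr})^+$.

**Lemma 2.** *The flow $\tilde x_j$ uses at most $M_j$ VNFs at each VM, and*

$$\mathbb E\tilde\lambda_{ji}\ge(1-2\epsilon)\lambda_{ji},\qquad \mathbb E\tilde\lambda_{ji}^2\le\lambda_{ji}^2+\epsilon_j^2\lambda_i^2, \tag{3}$$

$$\Delta_{jr}\le\epsilon_j^2c_r,\qquad \sum_r\underline\alpha_r\,\mathbb E\Delta_{jr}^2\le\epsilon_j^4\Psi/\kappa. \tag{4}$$

*Proof:* The bound on the number of VNFs and the first part of (4) follow from the blocking rule.

For any weights $w_\pi\ge0$, let $w=\sum_\pi w_\pi$, and define $w(a)$ and $\hat w$ as above. We claim that, for every set $S$ of instances,

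$$\mathbb E[\hat w\mid S\text{ marked}]=\sum_\pi\frac{w_\pi}{\prod_{a\in\pi\cap S}p_a}\le w+\frac{\delta_j}{g_j}\sum_{a\in S}\frac{w(a)}{\theta_a}. \tag{5}$$

The term of $\pi$ equals $w_\pi$ unless some $a\in\pi\cap S$ has $p_a=\Gamma_j\theta_a<1$. In that case $\Gamma_j<K$. Each of the other at most $L-1$ factors is at least $\Gamma_j/K$, so the term is at most

$$w_\pi\frac{K^{L-1}}{\Gamma_j^L\theta_a}=w_\pi\frac{\delta_j}{g_j\theta_a}.$$

This proves (5).

Since $\mathbb E\hat w=w$ and $\mathbb E\hat w^2=\sum_\pi w_\pi\mathbb E[\hat w\mid\pi\text{ marked}]$, (5) gives

$$\mathrm{Var}(\hat w)\le\frac{\delta_j}{g_j}\sum_a\frac{w(a)^2}{\theta_a}.$$

Now apply (2e) and (2d). As $\delta_j\le\epsilon_j^4/(8\kappa L)$ and $\tilde x\le\hat x$, we obtain the second parts of (3) and (4).

It remains to show that a route $\pi$ with $x_{j\pi}>0$, given that it is marked, is blocked with probability at most $2\epsilon$. Each of its processing VMs has at most $2\Gamma_j+L$ marks in conditional expectation. By Markov's inequality, one of them has more than $M_j$ marks with probability at most $\epsilon$.

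Next consider a resource on $\pi$ with $0<c_r<\infty$. Expand $\hat y_{jr}^{\,m_j}$ as a sum over $m_j$ routes, and sum out the routes one at a time, starting from the last. Each step conditions on at most $m_jL$ instances. Hence (5) and (2c) give

$$\mathbb E\big[\hat y_{jr}^{\,m_j}\mid\pi\text{ marked}\big]\le(y_{jr}+m_jL\delta_jc_r)^{m_j}\le(y_{jr}+\epsilon_j^2c_r/2)^{m_j}.$$

Since $y_{jr}\le c_r$, the resource blocks $\pi$ with probability at most $(1-\epsilon_j^2/4)^{m_j}\le\epsilon/H$. A union bound completes the proof. ∎

### C. Online implementation at multiple timescales

Put

$$\tau=\lceil16\kappa^2/\epsilon^3\rceil,\qquad G=2L/\epsilon,\qquad \beta=1+8\epsilon,\qquad \gamma=\frac{\beta}{(1-\epsilon)(1-2\epsilon)}.$$

Let $P_j$ be the least power of two that is at least $M_j/(\epsilon\epsilon_j)+g_j/\epsilon$. Table I lists the time units, all of which are aligned at slot 0.

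**Table I. Timescales of the policy**

| Unit | Length | What happens in it |
|---|---|---|
| Block | $\tau$ slots | A resource adapts its rate to the prices |
| Turn | $T$ blocks, i.e., $\tau$ epochs | A VM keeps one VNF |
| Class-$j$ frame | $P_j$ turns, i.e., $W_j=P_j\tau T$ slots | A batch completes one leg or one VNF |
| Class-$j$ round | $G$ frames | One marking is in force |

In each class-$j$ frame, a VM $n$ with $y_n>0$ reserves

$$P_{jn}=\Big\lceil\Big((1-2\epsilon)\frac{y_{jn}}{y_n}+\epsilon_j\Big)P_j\Big\rceil \tag{6}$$

turns for class $j$. The frames are nested, because $P_j$ is nondecreasing. Also $1/P_j\le\epsilon_j$, so $\sum_jP_{jn}/P_j\le1$. The reservations can therefore be made without conflict, in the order $j=0,1,\dots,J$.

Using the markings currently in force, define

$$\Delta_r=\sum_j\Delta_{jr}/\epsilon_j,\qquad \zeta_r(\alpha)=\gamma\big(\xi_r(\alpha)+\Delta_r\big),\qquad z_r=\gamma(y_r+\Delta_r).$$

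**Algorithm 1: Multi-Timescale Placement by Random Marking**

1. Split the arrivals of type $i$ among the classes with $\lambda_{ji}\ge\epsilon_j\lambda_i$, in proportion to $\lambda_{ji}$. Hold them at the ingress.
2. At the start of each class-$j$ round, draw fresh marks and compute $\tilde x_j$.
3. In each of the first $G-2L$ frames of the round, release a batch of volume $\beta W_j\tilde x_{j\pi}$ on each route $\pi$. Use only traffic that was waiting when the round began, and release less if it runs out.
4. Give each batch one frame per leg and one frame per VNF, in route order.
5. On a leg, cut the batch into $P_jT-D_j$ equal pieces. The pieces start in consecutive blocks and advance one link per block.
6. If VM $n$ has class-$j$ volumes $V_k$ for the VNFs $k$ in a frame, give VNF $k$ exactly $\lceil(1-\epsilon)P_{jn}V_k/\sum_{k'}V_{k'}\rceil$ reserved turns. Spread $V_k$ evenly over their blocks.
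7. Within each block, resource $r$ works at rate $(1+\epsilon)\zeta_r(\alpha_r^t)$. Once the running sum of $\zeta_r(\alpha_r^t)-z_r$ has fallen below $-\epsilon\tau z_r/4$, it uses the rate $(1+\epsilon)z_r$ for the remaining slots. It stops when the work of the block is done.

**Theorem 1.** *Assume (1) and $\Phi^*(D)<\infty$. Given the arrival rates and price distributions, Algorithm 1 keeps every load at most $(1+50\epsilon)c_r$ and achieves*

$$\bar\Phi\le(1+50\epsilon)\,\Phi^*(D).$$

*For $L\ge2$, its mean delay satisfies*

$$\bar D\le C\Big[D+T+(KT)^{1-1/L}\big((D+T)\log2H\big)^{1/L}\Big]. \tag{7}$$

*For $L=1$, it satisfies $\bar D\le C(D+T)\log(2H)\log^{10}(2K)$. The constant $C$ depends only on $L$, $\kappa$ and $\epsilon$. The delay bounds also hold for $\mathbb EQ(t)/\lambda$ at every slot, and the cost bound holds for the expected average cost of every block.*

*Proof:* See Appendix B. ∎

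The main term of (7) is a weighted geometric mean of the rotation time $KT$ and the benchmark $D+T$. The benchmark has weight $1/L$, so its influence fades as chains get longer.

**Remark 1.** Program (2) is solved centrally, once. Afterwards, the VMs need only its solution, a common random seed and their local observations. They exchange no queue lengths.

## IV. Limits of Efficient Placement

### A. From placements to lists

The platforms in this section have constant prices and constant arrivals, with $\lambda=1$. Every capacity is zero or infinite. Theorem 1 thus applies to them with $\kappa=H=1$, and its capacity margin has no effect.

Each platform has a *core* shared by all types. A type may also have a private *bypass*. Suppose that each core VM is given a list of at most $M$ VNFs. A type is *covered* if it has a route through the core that uses only listed instances.

**Lemma 3.** *Let $M\ge3$. Suppose that, for all lists of size at most $M$, the covered types have total rate at most $1/4$. Consider any policy that sends an expected volume of at most $h/4$ into bypasses during the first $h\ge8MT$ slots. Then*

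$$\frac1h\sum_{t<h}\mathbb EQ(t)\ge\frac{MT}4 .$$

*Proof:* The $(M-1)T$ slots after any arrival slot meet at most $M$ epochs. The placements in these epochs define lists of size at most $M$. Hence at most $1/4$ of that slot's arrivals can finish through the core within this time.

At least $7h/8$ units arrive before slot $h-MT$. Remove the fast core traffic and the bypass traffic. In expectation at least $3h/8$ units remain, and each is present for at least $(M-1)T$ slots of the horizon. Finally, $3(M-1)/8\ge M/4$. ∎

### B. Services with prescribed destinations

**Theorem 2.** *Fix integers $L\ge2$ and $b,T\ge1$, and reals $\eta>0$ and $\rho\ge1$. For arbitrarily large constants $K$, the following problem is NP-hard. The input is a number $\Phi_0$ and a platform with $K$ VNFs, chains of $L$ distinct VNFs, and one egress per type. The task is to distinguish between two cases:*

- *(Y) Some policy has $\bar\Phi\le\Phi_0$ and $\bar D\le3LbT$. For $b=1$, this policy never changes the placement.*
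- *(N) Every policy with $\bar\Phi\le\rho\Phi_0$ has $\bar D\ge(K/b)^{1-1/L-\eta}\,bT$.*

*Proof:* See Appendix C. ∎

In case (Y), Theorem 1 gives delay $O\big((K/b)^{1-1/L}bT\big)$. The two theorems therefore agree up to a factor $O((K/b)^\eta)$ for every $b$, that is, at every scale of the benchmark delay.

**Remark 2.** A controller could spend exponentially many slots searching for a good placement without affecting its long-run averages. Theorem 2 limits controllers that converge in polynomial time, whether or not they learn.

Indeed, take $b=1$. In case (N), the proof shows that every single run of $h\ge8KT$ slots has average cost above $2\rho\Phi_0$ or average backlog at least $K^{1-1/L-\eta}T$. Suppose that a randomized polynomial-time controller attained, over such a horizon of polynomial length, expected cost at most $\rho\Phi^*(D)/2$ and expected delay $O(K^{1-1/L-2\eta}(D+T))$. Simulate it with $D=3LT$. For large $K$, Markov's inequality shows that the run certifies case (Y) with probability at least $1/2$. This would imply NP = RP.

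### C. Services that may leave at any VM

The proof of Theorem 2 uses the destination to restrict the routes of a type. A different construction shows that a polynomial loss remains without destinations.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Fix $L\ge2$ and $T\ge1$, and consider platforms with chains of at most $L$ distinct VNFs in which every VM is an egress for every type. For arbitrarily large constants $K$, it is NP-hard to distinguish between two cases:*

- *(Y) A policy with a fixed placement has $\bar D\le2L$.*
- *(N) Every policy, whatever its cost, has $\bar D\ge K^{L/(L+c_0)}\,T$.*

*Proof:* See Appendix D. ∎

For long chains, the worst-case loss is thus nearly the full factor $K$ incurred by rotating through all VNFs.

## V. Conclusions

We compared efficient control of service chains with the best policy on the same platform. With known statistics satisfying (1) and a small capacity margin, near-optimal cost can be attained with a delay loss of $K^{1-1/L}$ relative to $D+T$, up to logarithmic factors. Improving this exponent is NP-hard for $L\ge2$ when destinations are prescribed. Without destinations, the best exponent lies between $L/(L+c_0)$ and $1-1/L$ unless P = NP.

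The constants in Algorithm 1 are large and have not been optimized. It remains open to find the exact exponent without destinations, and to attain (7) by a decentralized rule that needs no statistics.

## Appendix

### A. Proof of Lemma 1

Fix a policy with $\bar D\le D$ and finite cost $\bar\Phi$. Its average backlog is finite, so there are horizons $h\to\infty$, all multiples of $T$, with $\mathbb EQ(h)=o(h)$.

Consider the traffic that finishes before slot $h$. The *sojourn* of a portion is its finishing slot minus its arrival slot. Assign the portion to the first class $j$ for which its sojourn is at most $D_j$, or to class $J$ if there is none. Erasing the loops from its legs gives a route allowed for its class.

Let $x_{j\pi}$ be the expected volume so obtained, divided by $h$. Let $\theta_a$ be $1/K$ plus the expected fraction of epochs in which $a$ is installed.

*Constraint (2a).* We have $\sum_j\lambda_{ji}=\lambda_i-o(1)$ and $\sum_k\theta_{(n,k)}\le2$. A class-$j$ portion with sojourn $d$ satisfies $2^j\le1+2d/(D+T)$. The total of volume times sojourn is at most $\sum_{t<h}Q(t)$. Hence $\sum_{j,i}2^j\lambda_{ji}\le3\lambda+o(1)$.

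*Constraint (2b).* Let $\xi(\alpha)$ be the mean load of $r$ in a uniformly chosen slot, given that its price is $\alpha$. Then $\xi\le c_r$ and $\mathbb E\xi\ge y_r$. By Jensen's inequality, the expected average cost at $r$ is at least $\mathbb E[\alpha_r\xi^2]\ge F_r(y_r)$.

*Constraint (2c).* For $j<J$, let $\mathcal E_{ja}$ be the random set of epochs that come within $D_j$ slots of a slot in which $a$ is installed. Each epoch with $a$ installed contributes at most $1+2\lceil D_j/T\rceil\le g_j$ epochs. So the expected density of $\mathcal E_{ja}$ is at most $g_j\theta_a$. For $j=J$, let $\mathcal E_{ja}$ contain all epochs. The same bound holds because $g_J\theta_a\ge1$.

All arrivals and operations of class-$j$ traffic using $a$ occur in $\mathcal E_{ja}$. Since $Y_r(t)\le c_r$, (2c) follows.

*Constraint (2d).* Let $Y_{jra}(t)$ be the part of $Y_r(t)$ due to this traffic. It vanishes outside $\mathcal E_{ja}$. The Cauchy–Schwarz inequality, applied jointly over slots and sample paths, gives

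$$y_{jr}(a)^2\le g_j\theta_a\cdot\frac1h\sum_{t<h}\mathbb E\,Y_{jra}(t)^2 .$$

Each portion uses at most $L$ instances, so $\sum_aY_{jra}(t)^2\le LY_r(t)^2$. Multiply by $\underline\alpha_r/\theta_a$ and sum over $r$ and $a$. This gives (2d) with $\Psi=\bar\Phi+o(1)$.

*Constraint (2e).* Repeat the last argument with epochs in place of slots, and with the average type-$i$ arrival per slot of an epoch in place of $Y_r(t)$. By (1), this average has second moment at most $2\kappa\lambda_i^2$.

The variables $(x,\theta)$ are bounded. A subsequential limit satisfies (2) with $\Psi=\bar\Phi$. No step used causality of the policy. ∎

### B. Proof of Theorem 1

*1) The work of resource $r$ in a block is at most $\tau z_r$.* A batch needs at most $2L+1$ frames, so its schedule ends within its round. In any frame, each step of each route has at most one batch. The class-$j$ work at $r$ in a frame is therefore at most $\beta W_j\tilde y_{jr}$.

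A leg has at most $D_j\le\epsilon P_jT$ links, so Step 5 fits in one frame. The work of a link in one block is at most

$$\sum_j\frac{\beta W_j\tilde y_{jr}}{(1-\epsilon)P_jT}\le\frac{\beta\tau}{1-\epsilon}\Big(y_r+\sum_j\Delta_{jr}\Big)\le\tau z_r .$$

At a VM, at most $M_j\le\epsilon P_{jn}$ functions have class-$j$ work, so Step 6 uses at most $P_{jn}$ turns. By (6), the work in one block is at most

$$\frac{\beta\tau}{1-\epsilon}\cdot\frac{P_j}{P_{jn}}(y_{jn}+\Delta_{jn})\le\frac{\beta\tau}{1-\epsilon}\Big(\frac{y_n}{1-2\epsilon}+\frac{\Delta_{jn}}{\epsilon_j}\Big)\le\tau z_n .$$

*2) Step 7 completes this work.* The running sum decreases by at most $z_r$ per slot. Stopped at the switch, it is at least $-\epsilon\tau z_r/4-z_r\ge-\epsilon\tau z_r/2$. The rates offered in the block thus add up to at least

$$(1+\epsilon)(1-\epsilon/2)\tau z_r\ge\tau z_r .$$

By induction over blocks, all work is available when its block starts and is finished when it ends.

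*3) Capacity and cost.* By (4), $\Delta_r\le\epsilon c_r$. No rate therefore exceeds $(1+\epsilon)^2\gamma c_r$.

Condition on the marks, which are independent of the prices. A resource with $z_r=0$ is idle, so assume $z_r>0$. The mean of $\zeta_r$ is $z_r$. Comparison with the constant rate $y_r$ gives

$$\underline\alpha_r\mathbb E\xi_r^2\le F_r(y_r)\le\kappa\underline\alpha_ry_r^2,$$

so $\mathrm{Var}(\zeta_r)\le\kappa z_r^2$. By Kolmogorov's inequality, the switch occurs with probability at most $16\kappa/(\epsilon^2\tau)\le\epsilon/\kappa$. The expected cost per slot of the block is then at most

$$(1+\epsilon)^2\big(\mathbb E[\alpha_r\zeta_r^2]+\epsilon\underline\alpha_rz_r^2\big)\le(1+\epsilon)^3\,\mathbb E[\alpha_r\zeta_r^2].$$

Now average over the marks. Minkowski's inequality, (2b) and (4) give

$$\Big(\sum_r\mathbb E[\alpha_r\zeta_r^2]\Big)^{1/2}\le\gamma\sqrt\Psi+\gamma\sum_j\frac{\sqrt\kappa}{\epsilon_j}\Big(\sum_r\underline\alpha_r\mathbb E\Delta_{jr}^2\Big)^{1/2}\le\gamma(1+\epsilon)\sqrt\Psi .$$

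For $\epsilon\le1/50$, we have $(1+\epsilon)^5\gamma^2\le e^{28\epsilon}\le1+50\epsilon$. Together with Lemma 1, this proves the cost and capacity claims.

*4) Backlog.* Fix a pair $(j,i)$ used in Step 1, and put $v=GW_j\lambda_{ji}$. The volume waiting at the start of round $m$ obeys

$$B_{m+1}=(B_m-S_m)^++A_m,\qquad B_0=0 .$$

Here $A_m$ is the volume arriving in the round, and $S_m=(1-\epsilon)\beta GW_j\tilde\lambda_{ji}$. The pairs $(A_m,S_m)$ are i.i.d.

Step 1 omits classes of total rate at most $\epsilon\lambda_i$. Moreover, $GW_j\ge\kappa T$ and $\lambda_{ji}\ge\epsilon_j\lambda_i$. Hence (1) and (3) give

$$\mathbb EA_m\le(1+2\epsilon)v,\qquad \mathbb ES_m\ge(1+3\epsilon)v,\qquad \mathbb EA_m^2+\mathbb ES_m^2\le6v^2 .$$

Squaring the recursion yields

$$\mathbb EB_{m+1}^2\le\mathbb EB_m^2+6v^2-2\epsilon v\,\mathbb EB_m .$$

So the time average of $\mathbb EB_m$ is at most $3v/\epsilon$. The recursion is monotone and starts from zero, so $\mathbb EB_m$ is nondecreasing, and the bound holds for every $m$.

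During round $m$, the pair $(j,i)$ has volume at most $B_m+A_m$ in the platform. Therefore

$$\mathbb EQ(t)\le\frac{4G\tau}\epsilon\sum_{j,i}TP_j\lambda_{ji}. \tag{8}$$

Below, $C$ denotes constants depending only on $L$, $\kappa$ and $\epsilon$. We have $1/\delta_j\le C(j+1)^8\log2H$, and hence

$$TP_j\le CD_j+C(j+1)^2\min\Big\{KT,\ (KT)^{1-1/L}\big((j+1)^8D_j\log2H\big)^{1/L}\Big\}.$$

If $L\ge2$, then $(j+1)^{2+8/L}2^{j/L}\le C2^j$. So $TP_j$ is at most $C2^j$ times the bracket in (7).

If $L=1$, use the second term of the minimum when $2^j\le K$, and the first term otherwise. This gives $TP_j\le C2^j(D+T)\log(2H)\log^{10}(2K)$.

In both cases, (8) and the last inequality of (2a) complete the proof. ∎

### C. Proof of Theorem 2

Auxiliary symbols in Appendices C and D are local to them.

A *game* is a bipartite multigraph whose edges $e\in E$ carry constraints on pairs of labels from $\mathbb Z_A$. Its *value* is the largest fraction of edges satisfied by one labeling of the vertices. We use the following result [12, Theorem 1.3].

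> For all $\eta,\delta>0$, there are arbitrarily large $A$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\nu:=A^{-1+\eta}$.

Take $\delta=1/(32L\lceil\rho\rceil)$. We may assume $\eta<1/4$, and we prove the theorem with $2\eta$ in place of $\eta$.

*1) The core.* The VNFs are the triples $(l,s,o)\in[L]\times\mathbb Z_A\times[b]$, so $K=LAb$. Let $p$ be the least prime with

$$p\ge\max\big\{|E|A^2,\ (16L\,2^{KLA})^2\big\},$$

and fix an injection $\chi:E\times\mathbb Z_A^2\to\mathbb F_p$. For $u=(u',u'')$ and $w=(w',w'')$ in $\mathbb F_p^2$, put

$$\langle u,w\rangle=u'w'+u''+w'' .$$

The core VMs are the tuples $(l,v,z,m)$. Here $l\in[L]$ is a layer, $z\in(\mathbb F_p^2)^{L-1}$, and $m\in\mathbb Z_A$. The game vertex $v$ is on the left for odd $l$ and on the right for even $l$.

There is a link from $(l,v,z,m)$ to $(l+1,v',z',m')$ when all of the following hold:

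- $z$ and $z'$ agree outside coordinate $l$;
- $\langle z_l,z'_l\rangle=\chi(e,s,s')$ for some $s,s'$ and some edge $e$ joining $v$ and $v'$;
- the labels $m-s$ at $v$ and $m'-s'$ at $v'$ satisfy $e$.

*2) The types.* Consider the following random experiment.

- Draw a walk $v_1,e_1,v_2,\dots,e_{L-1},v_L$ starting on the left. The edge $e_1$ is uniform, and each later $e_l$ is uniform among the edges at $v_l$. Every $e_l$ is then uniform on $E$.
- Independently, draw $L$ uniform pairs $(s_l,o_l)\in\mathbb Z_A\times[b]$.
- For each $l<L$, draw $(u_l,w_l)$ uniformly subject to $\langle u_l,w_l\rangle=\chi(e_l,s_l,s_{l+1})$.

Each outcome is a type, whose rate is its probability. The $l$-th VNF of its chain is $(l,s_l,o_l)$. Write

$$z^{(l)}=(w_1,\dots,w_{l-1},u_l,\dots,u_{L-1}).$$

The type has a private ingress with links to all VMs $(1,v_1,z^{(1)},\cdot)$. It has a private egress with links from all VMs $(L,v_L,z^{(L)},\cdot)$. These two VMs have zero processing capacity, and all other capacities are infinite. The bypass is a private directed path from the ingress to the egress through $L$ further VMs.

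The first bypass link of type $i$ has price $1/\lambda_i$. Every other resource has price $\delta/(N'(3LbT)^2)$, where $N'$ is the number of resources. Put $\Phi_0=L\delta$. The construction has polynomial size.

Coordinate $l$ of $z$ can change only at step $l$. The ingress and egress thus force a core path to visit $z^{(1)},\dots,z^{(L)}$. Since $\chi$ is injective, the core paths of the type are exactly

$$(l,\ v_l,\ z^{(l)},\ \sigma_l+s_l),\qquad l=1,\dots,L, \tag{9}$$

where the labels $\sigma_1,\dots,\sigma_L$ satisfy $e_1,\dots,e_{L-1}$.

*3) Case (Y).* Let the labeling $\sigma$ satisfy at least a fraction $1-\delta$ of the edges. Let VM $(l,v,z,m)$ rotate through the $b$ functions $(l,m-\sigma(v),o)$, $o\in[b]$, and process all waiting traffic as soon as it can.

A type whose edges are all satisfied follows (9) with $\sigma_l=\sigma(v_l)$. The remaining types have total rate at most $(L-1)\delta$ and use their bypasses, on which the placement is fixed.

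Every sojourn is at most $3LbT$. Since $\lambda=1$, every load is also at most $3LbT$. The cost is therefore at most $(L-1)\delta+\delta=\Phi_0$.

*4) Case (N): removing the coordinates $z$.* Let the game have value at most $\nu$. Fix lists of size at most $M=\lfloor bA^{1-1/L-\eta}\rfloor$.

A type is covered only if there are labels as in (9) and a nondecreasing map $\phi:[L]\to[L]$ such that each VNF $(l,s_l,o_l)$ is listed at the layer-$\phi(l)$ VM of (9). Call this event $\mathcal C$. It is well defined for arbitrary values of the pairs $(u_l,w_l)$.

For each $c\in\mathbb F_p$, the bipartite graph $\{\langle u,w\rangle=c\}$ is $p$-regular. Two distinct vertices on one side have one common neighbor if their first coordinates differ, and none otherwise. Its second singular value is therefore $\sqrt p$. By the expander mixing lemma, the probability of an event $\{u\in X,\ w\in X'\}$ changes by at most $p^{-1/2}$ when a uniform edge is replaced by an independent uniform pair.

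Fix the walk and the pairs $(s_l,o_l)$. The event $\mathcal C$ is determined by the lists of the $LA$ VMs $(l,v_l,z^{(l)},\cdot)$. It is thus a disjoint union of at most $2^{KLA}$ events of the form $\bigcap_l\{z^{(l)}\in X_l\}$.

When all other pairs are fixed, such an event is a product event in $(u_l,w_l)$, because none of $z^{(1)},\dots,z^{(L)}$ contains both $u_l$ and $w_l$. Replace the pairs, one at a time, by independent uniform pairs. This changes $\Pr(\mathcal C)$ by at most $2^{KLA}Lp^{-1/2}\le1/16$.

After the replacement, the $z^{(l)}$ are independent of the walk and the chain. We fix them and omit them from the notation.

*5) Case (N): averaging over the chain.* For a uniform pair $(s,o)$, define

$$\mu_l(v,\sigma)=\frac M{Ab}+\Pr\big[(l,s,o)\text{ is listed at }(l,v,\sigma+s)\big].$$

Counting list entries gives $\sum_\sigma\mu_l(v,\sigma)\le M':=2M/b$ for every $v$.

Fix the walk, the labels and $\phi$. The $l$-th listing condition involves only $(s_l,o_l)$ and $s_{\phi(l)}$. A nondecreasing map has no cycles except fixed points. We can therefore remove the indices with $\phi(l)\ne l$ one at a time, always choosing one that is not the image of a remaining index.

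When $l$ is removed, $(s_l,o_l)$ occurs in no other remaining condition. Given the other pairs, its own condition has probability at most $M/(Ab)$. The conditions at the fixed points are independent. Hence

$$\Pr(\mathcal C\mid\text{walk})\le L^L\sum_{\sigma_1,\dots,\sigma_L}\ \prod_{l=1}^L\mu_l(v_l,\sigma_l), \tag{10}$$

where the sum is over labels satisfying all edges of the walk.

*6) Case (N): averaging over the walk.* For $l<L$, let

$$\psi_l(v)=\max_\sigma\ \mathbb E\Big[\sum_{\sigma':\,(\sigma,\sigma')\text{ satisfies }e_l}\mu_{l+1}(v_{l+1},\sigma')\ \Big|\ v_l=v\Big].$$

Label one side of the game by the maximizers. Label the other side at random, giving $v'$ the label $\sigma'$ with probability at least $\mu_{l+1}(v',\sigma')/M'$. Since the value is at most $\nu$, we obtain $\mathbb E\psi_l(v_l)\le M'\nu$.

Except with probability $1/16$, the walk therefore has $\psi_l(v_l)\le16LM'\nu$ for all $l<L$. Restrict (10) to this event, and average out the steps from last to first using the Markov property. Including the error from part 4), the covered rate is at most

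$$\frac18+L^LM'(16LM'\nu)^{L-1}\le\frac18+(32L^2)^LA^{-\eta}.$$

This is at most $1/4$ for large $A$.

*7) Case (N): the bypasses.* Suppose that the expected average cost over $h$ slots is at most $2\rho\Phi_0$. Let $f_i$ be the expected average rate entering the bypass of type $i$. Jensen's inequality and the Cauchy–Schwarz inequality give

$$\sum_if_i\le\Big(\sum_if_i^2/\lambda_i\Big)^{1/2}\le\sqrt{2\rho\Phi_0}\le\frac14 .$$

For $h\ge8MT$, Lemma 3 now bounds the average backlog below by $MT/4$. For large $A$, this is at least $(K/b)^{1-1/L-2\eta}bT$. A policy with $\bar\Phi\le\rho\Phi_0$ meets the cost condition for all large $h$, which proves (N). ∎

### D. Proof of Theorem 3

We use two known results.

- There are constants $\gamma>0$ and $d$ for which the following is NP-hard [14], [16]. Given a simple graph $(V,E)$ with degrees between 2 and $d$, decide whether it is 3-colorable or every 3-coloring leaves at least a fraction $\gamma$ of its edges monochromatic.
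- If a two-prover game has value at most $1-\gamma/2$, then its $n$-fold parallel repetition has value at most $2^{-\gamma'n}$. Here $\gamma'\in(0,1)$ depends only on $\gamma$ and the number of possible answers [13].

*1) A game.* Orient the edges, and identify $\pm1$ with the nonzero elements of $\mathbb Z_3$. Let $\Omega=\{\pm1\}\times\mathbb Z_3$. The *sites* of the first layer are $V\times\Omega$, and those of the second layer are $E\times\Omega$. For $e=(u,v)$, the site $(e,s',m)$ is adjacent to $(u,s,m)$ and $(v,s,m+ss')$, for both signs $s$.

A *query* consists of a uniform edge $e$, a uniform endpoint $v$ of $e$, and a uniform $(s,i)\in\Omega$. The first prover sees $(v,s,i)$ and answers with a site $(v,s,m)$. The second sees $(e,s,i)$ and answers with a site whose edge meets $e$. They win if their sites are adjacent.

Given a proper coloring $\sigma$, they always win with the answers

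$$(v,s,i)\mapsto(v,\ s,\ \sigma(v)+i),\qquad (e,s,i)\mapsto\big(e,\ s(\sigma(v)-\sigma(u)),\ \sigma(u)+i\big), \tag{11}$$

where $e=(u,v)$ in the second map. Both maps are bijections from questions to sites.

Conversely, for each $(s,i)$, the first prover's answers form a 3-coloring. If an edge is monochromatic, no site is adjacent to the answers at both its endpoints. In the negative case, the value is thus at most $1-\gamma/2$. The answer sets have bounded size, so the repeated game has value at most $2^{-\gamma'n}$.

*2) Chains of length two.* Let $n$ be a large constant. The core VMs are the $n$-tuples of first-layer sites and the $n$-tuples of second-layer sites. A link runs from the first kind to the second when they are adjacent in all coordinates.

There is one type for each of the $(12|E|)^n$ tuples of queries, and all types have equal rates. Each has a private zero-capacity ingress, linked to the $3^n$ possible answers of the first prover. All other capacities are infinite, all prices are one, and there are no bypasses.

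Give the vertices and edges *tags* from a set of constant size. Adjacent vertices must have different tags, as must distinct edges that meet a common edge. The *name* of a question is obtained by replacing its vertices or edges by their tags. The chain of a type consists of the names of its two questions, and names for the two provers are kept distinct. After padding, there are $K_0=2^{c_1n}$ VNFs, for an absolute integer $c_1\ge2$.

By the choice of tags, a VM and a name determine at most one question among the types that can reach the VM.

If the graph is 3-colorable, apply (11) in each coordinate. This installs one name at every VM, and every service finishes in four slots.

In the negative case, fix lists of size at most $M_0=\lfloor2^{\gamma'n/2}/50\rfloor$. There are at most $2(6|E|)^n$ core VMs, and each covers at most $M_0^2$ types on its own. These types have total rate at most $2M_0^22^{-n}$.

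Every other covered type is processed once in each layer. Call a possible answer to a question a *candidate* if it lists the name of that question. Each list entry yields a candidate for at most one question.

The second prover's questions are uniform and as numerous as the second-layer VMs. For the first prover, given the vertices and signs, there are $3^n$ equally likely questions and $3^n$ VMs. Each prover therefore has at most $M_0$ candidates on average. Except with probability $1/8$, both have at most $16M_0$.

Let both provers answer with uniform candidates. Comparing their winning probability with $2^{-\gamma'n}$ shows that the total covered rate is at most

$$\frac18+256M_0^22^{-\gamma'n}+2M_0^22^{-n}\le\frac14 .$$

By Lemma 3, $\bar D\ge M_0T/4\ge K_0^{\gamma'/(3c_1)}T$ for large $n$. For a sufficiently large $c_0$, this proves the theorem for $2\le L<16$.

*3) Longer chains.* Let $\ell=\lfloor L/2\rfloor\ge8$, and put

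$$M=\lfloor M_0/\ell\rfloor,\qquad q=\lceil4\ell MK_0^{4/\ell}\rceil .$$

The new VNFs are the elements of $[2\ell]\times[q]$. Then $K=2\ell q<K_0$ for large $n$.

Replace each name by a word of $\ell$ new VNFs. First-prover names use the positions $1,\dots,\ell$, and second-prover names use $\ell+1,\dots,2\ell$. Choose all second coordinates independently and uniformly.

For a fixed set of $\ell M$ VNFs, a word has at least half its symbols in the set with probability at most

$$2^\ell(\ell M/q)^{\ell/2}\le K_0^{-2}.$$

The probability that more than $\ell M$ words do so is at most $K_0^{-\ell M}$. There are fewer than $K_0^{\ell M}$ such sets. Hence the words can be chosen so that every set of at most $\ell M$ VNFs contains half the symbols of at most $\ell M\le M_0$ words. This choice has constant size and can be found by enumeration.

Replace each core VM by a directed path of $\ell$ VMs. Its incoming links enter the first of them, and its outgoing links leave the last. In the positive case, each path runs the word of its former name, and the delay is $4\ell\le2L$.

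In the negative case, take lists of size at most $M$. Give each original VM the names whose words have at least half their symbols listed on its path. These derived lists have size at most $M_0$.

A covered type processes at least half of each of its two words on a single path. If the first word has any symbol processed in the second layer, then the whole second word is processed there. So the type is also covered by the derived lists, and the covered rate is at most $1/4$. Lemma 3 gives $\bar D\ge MT/4$.

Finally, $K=O\big(M^{1+8c_1/(\gamma'\ell)}\big)$ as $n\to\infty$, and $\ell\ge L/3$. Thus $M/4\ge K^{L/(L+c_0)}$ for any $c_0>24c_1/\gamma'$ and all large $n$. ∎
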